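# Growth Is the Only Obstruction: The Euclidean Dimension of Graphs Embedded Exactly in Fixed-Dimensional Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The advantage of hyperbolic over Euclidean graph embedding is usually explained by volume growth: a graph that grows too fast does not fit in a low-dimensional Euclidean space. This explanation gives only a lower bound, and it leaves open whether hyperbolic space has other advantages. We prove a converse for exact embedding by a distance threshold. Let $\rho$ be the exponent of polynomial growth of a finite graph, measured by independent sets. If the graph embeds in $D$-dimensional hyperbolic space, with any radius and no margin assumption, then its least Euclidean dimension lies between $\rho$ and $2^{O(D)}\rho^3\ln^2(2\rho)$. Both exponents of $\rho$ are optimal already for $D=2$. Consequently, for fixed $D\ge2$, the number of Euclidean dimensions needed to reproduce all hyperbolic embeddings of $n$ vertices is $(\ln n)^{3-o(1)}$. For fixed $D$ and the 0-1 loss, Euclidean empirical risk minimization therefore competes with the best hyperbolic embedding, to any fixed accuracy, from $O(n\ln^3 n)$ negative-sampling examples.

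## 1 Introduction

Graph embedding places the vertices of a graph in a space so that edges join close points and non-edges join distant ones. Linear graph embedding (LGE) uses, in this paper, Euclidean distance. Hyperbolic graph embedding (HGE) uses hyperbolic distance. HGE reconstructs taxonomies well in very few dimensions [3], and the hyperbolic plane accommodates every tree [4]. The accepted reason is that hyperbolic balls grow exponentially while Euclidean balls grow polynomially.

Suzuki et al. [1] turned this reasoning into a statistical comparison under negative sampling. They showed that six-leaf stars force a bias on the Euclidean plane, and they weighed this bias against the variance of HGE. The variance bound was later improved [2]. A user of LGE, however, is free to add dimensions, so the comparison depends on a more basic question: *given a graph that HGE represents, how many Euclidean dimensions remove the bias, and which property of the graph decides that number?*

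The least Euclidean dimension of a graph is called its sphericity [5]. Frankl and Maehara [6] bounded it by $O(\ln n)$ for trees and by $O(d^2\ln n)$ for maximum degree $d$. Stars need $\Omega(\ln n)$ dimensions and most graphs need $\Omega(n)$; see [10], which also uses clique partitions to study embedding in general metric spaces. Bläsius, Großkreutz and von der Heydt [8] recently showed that the hyperbolic dimension of a graph exceeds its sphericity by at most one, whatever the threshold. In the opposite direction, we know of no earlier polylogarithmic bound, even for the hyperbolic plane.

The closest result on growth is due to Krauthgamer and Lee [11]. They proved that a graph whose balls contain polynomially many vertices is a subgraph of a low-dimensional grid. This keeps edges short, but it does not make non-edges longer than edges. Its hypothesis also bounds the degrees, whereas hyperbolic graphs can contain huge cliques with intricate edge patterns between them.

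We handle these difficulties by partitioning the graph into cliques with a sparse quotient. We place the cliques so that neighboring ones are *exactly* at the threshold distance, and then break these ties by a small perturbation that encodes the individual edges.

Our contributions are the following.

- For fixed hyperbolic dimension, we show that the growth exponent of a graph determines its Euclidean dimension up to a cube and logarithmic factors, independently of the number of vertices (Theorem 1).
- We show that the cube is necessary, so the volume lower bound is not tight (Theorem 2).
- For fixed hyperbolic dimension, we determine the worst-case Euclidean dimension up to a factor $O(\ln\ln n)$, and we derive a 0-1 risk comparison under negative sampling (Section 4).

## 2 Preliminary

**Notation.** Graphs $G=(V,E)$ are finite and simple, with $n=|V|\ge2$. For $U\subset V$, $\alpha(U)$ is the largest size of an independent subset of $U$. The set of vertices within graph distance $r$ of $v$ is $B_G(v,r)$. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{Ball}(x,r)$ for a closed Euclidean ball, and $\mathbb L^D$ for $D$-dimensional hyperbolic space. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

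### 2.1 Graph Embedding

We use the objective (5) of [1].

**Definition 1.** A *representation* of $G$ in a metric space $(\mathcal Z,\Delta)$ consists of points $(z_v)_{v\in V}$ and a threshold $\theta>0$ such that, for distinct $u,v$,
$$uv\in E\iff \Delta(z_u,z_v)\le\theta .$$
The *Euclidean dimension* $\dim(G)$ is the least $k\ge1$ for which $G$ has a representation in $\mathbb R^k$.

**Remark 1.** The unnormalized inner product model, also treated in [1], needs no theorem. Send a hyperboloid point $(x_0,x)$ to $y=(x,\sqrt{\cosh\theta})/x_0$. Then $\langle y,y'\rangle-1=(\cosh\theta-\cosh\Delta)/(x_0x_0')$, so $D+1$ dimensions suffice. We study the distance model, which is the main focus of [1].

### 2.2 Growth

A clique can be placed at a single point, so growth should count only mutually non-adjacent vertices.

**Definition 2.** The *growth exponent* $\rho(G)$ is the least $\rho\ge1$ such that
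$$\alpha\big(B_G(v,r)\big)\le(2r+1)^\rho\qquad\text{for all }v\in V\text{ and all integers }r\ge1 .$$

In particular, $\rho(G)\le\max\{1,\log_3n\}$.

## 3 Dimension Bounds for Graph Embedding

### 3.1 Assumption on the Graph

**Assumption 1.** There are closed balls of positive radius in $\mathbb R^D$, one for each vertex, such that two distinct vertices are adjacent exactly when their balls meet.

**Example 1.** Assumption 1 holds in both of the following cases.

**(a)** $G$ has a representation in $\mathbb L^D$. Take the hyperbolic balls of radius $\theta/2$ around the points. As is well known, these are Euclidean balls in the Poincaré model (see [9]).

**(b)** $G$ is embedded in $\mathbb L^D$, and each vertex $v$ has its own threshold $\theta_v>0$, with its neighbors within distance $\theta_v$ and its non-neighbors farther away. This corresponds to perfect reconstruction under the ranking criterion of [3]. Take radii $\theta_v/2$.

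### 3.2 Main Result: Growth Controls the Euclidean Dimension

**Theorem 1.** *Under Assumption 1, and in particular if $G$ has a representation in $\mathbb L^D$, the growth exponent $\rho=\rho(G)$ satisfies*
$$\rho\ \le\ \dim(G)\ \le\ C^D\rho^2\,\min\{\rho\ln^2(2\rho),\ \ln n\}.$$

**Remark 2.** Fix $D$. By Theorem 1, a family of graphs representable in $\mathbb L^D$ fits in one finite-dimensional Euclidean space *if and only if* its growth exponents are bounded. The radius, threshold and margin of the hyperbolic embeddings play no role.

**Remark 3.** Some geometric assumption is necessary. Two cliques of size $n/2$ with arbitrary edges between them have $\rho=1$. By the VC bound in Section D, some of these graphs have $\dim(G)>n/32$.

Stars are representable in $\mathbb L^2$ and have $\dim(G)=\Theta(\rho)$, so the lower bound is attained up to a constant. The exponent in the upper bound is also optimal. Let $A_h$ be the graph on the complete binary tree of height $h$ that joins every vertex to all its ancestors.

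**Theorem 2.** *For $h\ge2$, the graph $A_h$ has a representation in $\mathbb L^2$, its growth exponent is $h\log_32$, and*
$$\dim(A_h)\ge c\,h^3/\ln h .$$

The proofs are in the supplementary materials.

## 4 Comparison between LGE and HGE

**Corollary 1.** *Let $D\ge2$ and let $n$ be sufficiently large. Among $n$-vertex graphs representable in $\mathbb L^D$,*
$$c\,\frac{\ln^3n}{\ln\ln n}\ \le\ \max_G\ \dim(G)\ \le\ C^D\ln^3n .$$

The upper bound follows from Theorem 1 and $\rho=O(\ln n)$. For the lower bound, take the largest $A_h$ with at most $n$ vertices and add isolated vertices.

Now consider the sampling model of [1]. An example is a sequence containing fixed numbers of positive and negative vertex pairs. The $M$ examples are i.i.d., while the pairs within an example may be arbitrarily dependent.

An embedding with a threshold defines a graph $F$ on $V$. Its 0-1 risk $\mathcal R(F)$ is the expected fraction of pairs in an example that are positive non-edges or negative edges of $F$. Pairs $(v,v)$ count as edges.

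**Proposition 1.** *Let $k=\lceil C^D\ln^3n\rceil$, and let $\hat F$ minimize the empirical 0-1 risk among graphs representable in $\mathbb R^k$. With probability at least $1-\mathfrak d$,*
$$\mathcal R(\hat F)\ \le\ \min_{F\text{ representable in }\mathbb L^D}\mathcal R(F)+C\sqrt{\frac{nk+\ln(1/\mathfrak d)}{M}} .$$

**Remark 4.** For fixed $D$, polylogarithmically many dimensions thus remove the bias of LGE relative to HGE on every data distribution, noisy or not. By Corollary 1, $o(\ln^3n/\ln\ln n)$ dimensions do not suffice when $D\ge2$.

## 5 Conclusion

For exact representations and fixed hyperbolic dimension, growth is the only obstruction to replacing HGE by LGE in bounded dimension. Its worst-case cost is cubic in the growth exponent, up to logarithms.

The result has limitations. The bound is exponential in $D$, its constants are large, and logarithmic gaps remain. The Euclidean representation may have a tiny margin relative to its radius, so we make no claim about numerical precision. Proposition 1 is statistical and does not provide an efficient training algorithm.

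# Supplementary Materials

## A Notation and Cited Results

A *tree decomposition* of a graph is a finite tree $T$ with a nonempty subtree $T_v$ for each vertex $v$, such that adjacent vertices have intersecting subtrees. The *bag* of a node $t$ is $X_t=\{v:t\in T_v\}$. If $T$ is rooted, the *top* of a subtree is its node nearest the root. When two subtrees intersect, one contains the top of the other.

The proof of Theorem 1 uses two published results.

**Fact 1** ([11]). Let $\gamma\ge2$. Suppose that every ball of integer radius $r\ge2$ in a finite graph $H$ has at most $r^\gamma$ vertices. Then there is an injection $f:V(H)\to\mathbb Z^q$, with $q\le C\gamma\ln\gamma$, such that $\|f(i)-f(j)\|_\infty\le1$ for every edge $ij$.

**Fact 2** ([15]). If $\xi$ is uniform on the unit sphere of $\mathbb R^d$, $\|x\|\le1$ and $t>0$, then $\Pr(|\langle\xi,x\rangle|\ge t)\le2e^{-dt^2/2}$.

## B Proof of Theorem 1

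We state two lemmas, deduce the theorem, and then prove the lemmas. Two disjoint vertex sets are *joined* if some edge runs between them.

**Lemma 1.** *Under Assumption 1, $V$ has a partition into cliques $Q_1,\dots,Q_m$ such that each $Q_j$ is joined to at most $K=\lceil350\cdot2535^D\rho\rceil$ cliques $Q_i$ with $i<j$.*

**Lemma 2.** *Let $H$ be a graph on $\{1,\dots,m\}$ in which every vertex has at most $K$ earlier neighbors, where $K\ge1$ is an integer. Let $\Psi_1,\dots,\Psi_m\in\mathbb R^q$ satisfy $\|\Psi_i-\Psi_j\|\le1$ on edges. Suppose that, for each $j$, at most $N$ indices $l$ satisfy $\|\Psi_l-\Psi_j\|\le6\sqrt K$. Then there are points $p_1,\dots,p_m$ in dimension at most $q+CK^2\ln(4N)$ with $\|p_i-p_j\|=1$ on edges and $\|p_i-p_j\|>1$ on all other distinct pairs.*

*Proof of Theorem 1.*

**Lower bound.** In a representation in $\mathbb R^k$, an independent subset of $B_G(v,r)$ gives disjoint balls of radius $\theta/2$ inside a ball of radius $(r+\frac12)\theta$. Its size is therefore at most $(2r+1)^k$, so $\rho\le k$.

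**Placing the cliques.** Take the partition of Lemma 1. Let $H$ have an edge $ij$ when $Q_i$ and $Q_j$ are joined, and color $H$ greedily with $K+1$ colors.

We can apply Lemma 2 in two ways. The first is $\Psi\equiv0$ with $N=n$, which gives dimension $O(K^2\ln n)$.

For the second, fix $v\in Q_j$. The cliques indexed by $B_H(j,r)$ lie in $B_G(v,2r+1)$. Choosing one vertex from each such clique of a given color produces an independent set. Hence, for $r\ge2$,
$$|B_H(j,r)|\le(K+1)(4r+3)^\rho\le r^\gamma,\qquad \gamma:=4\rho+\log_2(K+1)=O(\rho+D).$$
Take $f$ from Fact 1 and put $\Psi_j=f(j)/\sqrt q$. Since $f$ is an injection into $\mathbb Z^q$, we may take $N=(12\sqrt{Kq}+1)^q$. Both $q$ and $\ln(4N)$ are then at most $C^D\rho\ln^2(2\rho)$.

Let $p_1,\dots,p_m$ be the points given by the better of the two choices.

**Breaking the ties.** Let the ball of $v$ have center $x_v$ and radius $r_v$. After enlarging all radii slightly, the quantity
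$$s_{uv}=(r_u+r_v)^2-\|x_u-x_v\|^2$$
is positive on edges and negative on non-edges. It factors as $s_{uv}=\langle a_u,a_v'\rangle$, using the nonzero vectors in $\mathbb R^{D+3}$
$$a_u=(2x_u,\ 2r_u,\ r_u^2-\|x_u\|^2,\ 1),\qquad a'_v=(x_v,\ r_v,\ 1,\ r_v^2-\|x_v\|^2).$$

Give each vertex the color of its clique, and take one copy of $\mathbb R^{D+3}$ for each pair of colors $g<g'$. In this block, vertex $v$ receives $a_v$ if its color is $g$, receives $a'_v$ if its color is $g'$, and receives zero otherwise. Concatenate the blocks and normalize to obtain a unit vector $\zeta_v$.

Two vertices of different colors are both nonzero in exactly one block. For such vertices, $\langle\zeta_u,\zeta_v\rangle$ therefore has the sign of $s_{uv}$.

For $v\in Q_j$ set $z_v=(p_j,\delta\zeta_v)$, and set $\theta^2=1+2\delta^2$. Here $\delta\in(0,\frac12)$ is so small that $\|p_i-p_j\|>\theta$ for every non-edge $ij$ of $H$. Consider distinct $u\in Q_i$ and $v\in Q_j$.

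- If $i=j$, then $uv\in E$ and $\|z_u-z_v\|\le2\delta<\theta$.
- If $i\ne j$ and the cliques are not joined, then $uv\notin E$ and $\|z_u-z_v\|>\theta$.
- If the cliques are joined, their colors differ and $\|z_u-z_v\|^2=\theta^2-2\delta^2\langle\zeta_u,\zeta_v\rangle$. This is at most $\theta^2$ exactly when $uv\in E$.

So $(z_v)$ is a representation. The vectors $\zeta_v$ add $(D+3)\binom{K+1}2$ dimensions. Since $K\le C^D\rho$, the stated bound follows. ∎

### B.1 Proof of Lemma 1

We identify vertices with their balls. A ball of radius at least $r$ that contains a point $x$ can be shrunk toward $x$ to a sub-ball of radius $r$ that still contains $x$. This gives the following covering property.

> **(P)** Any family of balls of radius at least $r$ that all meet $\mathrm{Ball}(x,5r)$ splits into at most $13^D$ cliques.

Indeed, shrink the balls to radius $r$, with centers in $\mathrm{Ball}(x,6r)$. A maximal set of these centers with mutual distances greater than $r$ has at most $13^D$ points, by volume. Every ball of the family contains one of those points.

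We need two further lemmas. Passing from geometry to tree decompositions with simple bags follows an idea of Dvořák and Norin [12]. The layering and centroid steps are standard devices for tree decompositions.

**Lemma 3.** *Under Assumption 1, $V$ splits into at most $5\cdot15^D$ classes, each inducing a graph with a tree decomposition in which every bag has independence number at most $3$ and splits into at most $13^D$ cliques.*

*Proof.* A ball has *level* $j$ if its radius lies in $[2^j,2^{j+1})$. Among the centers of level $j$, choose a maximal set of *sites* with mutual distances greater than $2^j$. Assign each ball of level $j$ to a site $x$ within $2^j$ of its center. The ball then contains $x$ and lies in $\mathrm{Ball}(x,3\cdot2^j)$.

At most $15^D$ sites of level $j$ lie within $7\cdot2^j$ of a given one, including itself. We can thus color them with $15^D$ colors so that sites of equal color are more than $7\cdot2^j$ apart. The *class* of a ball is its level modulo $5$ together with the color of its site.

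We prove the following by induction on $j$.

> **(∗)** If a connected set of balls from one class has largest level $j$, then its members of level $j$ share one site $x$, and all its members lie in $\mathrm{Ball}(x,4\cdot2^j)$.

By induction, the union of any connected set of lower-level members has diameter at most $8\cdot2^{j-5}<2^j$. Suppose two sites of level $j$ occur, and take a shortest path in the set between level-$j$ balls with different sites. Its interior vertices have lower level. The two sites are therefore within $(3+1+3)2^j$, a contradiction. Finally, each component of the lower-level members meets a ball of level $j$, which gives the containment in (∗).

Now order one class by nondecreasing radius. Let $\Gamma(v)$ be the component of $v$ in the graph induced by $v$ and its predecessors. Any two of these sets are nested or disjoint, so inclusion arranges the vertices in a forest. Add a root with an empty bag, and give node $v$ the bag
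$$X_v=\{v\}\cup\{w\text{ after }v:\ w\text{ has a neighbor in }\Gamma(v)\}.$$
If $w\in X_v$, then $\Gamma(v)\subset\Gamma(w)$, and $w$ belongs to every bag on the tree path from $v$ to $w$. Every edge lies in the bag of its earlier endpoint. Thus we have a tree decomposition.

Let $v$ have level $j$ and site $x$. All members of $X_v$ have radius at least $2^j$ and, by (∗), meet $\mathrm{Ball}(x,4\cdot2^j)$. Hence (P) applies to $X_v$.

It remains to bound $\alpha(X_v)$. Applying (∗) to $\Gamma(v)\cup\{w\}$ shows that every level-$j$ member $w$ of $X_v$ contains $x$, so these members form a clique. The other members have radius at least $r=2^{j+5}$. Shrink any three of them to radius $r$, with centers $y_1,y_2,y_3$ within $9r/8$ of $x$. Then
$$\sum_{i<i'}\|y_i-y_{i'}\|^2\le3\sum_i\|y_i-x\|^2\le9(9r/8)^2<3(2r)^2 .$$
So two of the three intersect, and $\alpha(X_v)\le1+2$. ∎

**Lemma 4.** *Let $U\subset V$ and $\kappa\in\{0,1,2,3\}$. Suppose that $G[U]$ has a tree decomposition whose bags have independence number at most $\kappa$. Then $U$ has a partition into pieces, each contained in a bag, such that every clique of $G[U]$ meets at most $(2^{\kappa+1}-2)\cdot5\rho$ pieces.*

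*Proof.* **Step 1.** We show that every nonempty $Y\subset U$ has a partition into pieces contained in bags, with each clique meeting at most $1+\log_2\alpha(Y)$ of them.

For a subtree $T'$ put $Y(T')=\{v\in Y:T_v\subset T'\}$. We claim that some node $t$ has $\alpha(Y(T'))\le\alpha(Y)/2$ for every component $T'$ of $T-t$.

Otherwise, let each node select its edge toward a violating component. A tree has more nodes than edges, so some edge is selected from both ends. Its two sides give disjoint, unjoined subsets of $Y$, each with independence number greater than $\alpha(Y)/2$. This is impossible.

Make $Y\cap X_t$ a piece if it is nonempty, and recurse on the nonempty sets $Y(T')$. A clique meets at most one of these sets, which proves the bound.

**Step 2.** We induct on $\kappa$. For $\kappa=0$, the set $U$ is empty.

For $\kappa\ge1$, root $T$ and divide it into *regions*. The region rooted at $t$ consists of $t$ and all descendants $t'$ with $X_{t'}\cap X_t\neq\emptyset$. It is a subtree. The first region is rooted at the root of $T$. Each node outside a region whose parent is inside it becomes the root of a child region.

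For a region $P$, let $U_P$ consist of the vertices $v$ for which the top of $T_v$ lies in $P$. If such a $T_v$ leaves $P$, it passes through the root of a child region, and everything in $T_v$ below that root belongs to the child region. Hence adjacent vertices belong to the same region or to a parent and its child. In particular, a clique meets at most two of the sets $U_P$.

Moreover, the subtrees $T_v\cap P$ form a tree decomposition of $G[U_P]$, because the subtrees of two adjacent vertices share one of their tops.

Fix a region $P$ with root $t$ and $U_P\ne\emptyset$. Then $X_t\ne\emptyset$, and every bag $X_{t'}$ with $t'\in P$ meets $X_t$. Let $Y$ consist of the vertices of $U_P$ that lie in $X_t$ or have a neighbor in $X_t$.

A maximal independent subset of $X_t$ has at most three vertices, and every vertex of $Y$ is within graph distance two of one of them. Therefore $\alpha(Y)\le3\cdot5^\rho$. Step 1 partitions $Y$ so that a clique meets at most $1+\log_2(3\cdot5^\rho)\le5\rho$ pieces.

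For $t'\in P$, any independent subset of $X_{t'}\cap(U_P\setminus Y)$ can be extended by a vertex of $X_{t'}\cap X_t$. Its size is thus at most $\kappa-1$, and the induction hypothesis applies to $U_P\setminus Y$ with its decomposition on $P$. In total, a clique meets at most
$$2\big(5\rho+(2^\kappa-2)\,5\rho\big)=(2^{\kappa+1}-2)\,5\rho$$
pieces. ∎

*Proof of Lemma 1.* Apply Lemma 4 with $\kappa=3$ to each class from Lemma 3, and split each piece into at most $13^D$ cliques. Call the resulting cliques *parts*. Every clique of $G$ meets at most $5\cdot15^D\cdot70\rho\cdot13^D$ parts.

Choose a largest ball in each part as its *leader*, and number the parts by nonincreasing leader radius. Let $Q_j$ have leader $\mathrm{Ball}(x,r)$. All balls of $Q_j$ lie in $\mathrm{Ball}(x,3r)$.

An earlier part $Q_i$ joined to $Q_j$ contains a ball $b$ meeting $\mathrm{Ball}(x,3r)$. If $b$ has radius less than $r$, then $b\subset\mathrm{Ball}(x,5r)$, and the leader of $Q_i$ meets $b$. In either case, $Q_i$ contains a ball of radius at least $r$ that meets $\mathrm{Ball}(x,5r)$.

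By (P), all such balls are covered by $13^D$ cliques. The number of these parts $Q_i$ is therefore at most $13^D\cdot5\cdot15^D\cdot70\rho\cdot13^D=350\cdot2535^D\rho$. ∎

### B.2 Proof of Lemma 2

Configurations of this kind are the contact representations of [7]. We choose vectors sequentially at random, as in [13], with a tolerance that increases with distance.

Put
$$\tau=\frac1{17K},\qquad b_{ij}=\tau\big(1+\|\Psi_i-\Psi_j\|^2\big),\qquad d=K+\lceil8\tau^{-2}\ln(4N)\rceil .$$
We construct unit vectors $x_1,\dots,x_m\in\mathbb R^d$ such that
$$\langle x_i,x_j\rangle=b_{ij}\ \text{ on edges},\qquad|\langle x_i,x_j\rangle|<b_{ij}\ \text{ on other distinct pairs}.\tag{1}$$

Suppose that $x_1,\dots,x_{j-1}$ satisfy (1), and let $I$ be the set of earlier neighbors of $j$. For $i,i'\in I$ and any $l$,
$$b_{ij}\le2\tau,\qquad b_{ii'}\le5\tau,\qquad b_{il}\le3b_{jl}.$$
The last bound uses $1+(t+1)^2\le3(1+t^2)$.

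The Gram matrix of $(x_i)_{i\in I}$ is the identity plus a matrix with absolute row sums at most $5/17$. Hence there is a vector $y=\sum_{i\in I}\beta_ix_i$ with $\langle y,x_i\rangle=b_{ij}$ for all $i\in I$ and
$$|\beta_i|\le\frac{2\tau}{1-5/17}=\frac1{6K}.$$
It follows that $\|y\|\le1/6$, and that $|\langle y,x_l\rangle|\le b_{jl}/2$ for every earlier $l\notin I$.

Choose $\xi$ uniformly among unit vectors orthogonal to all $x_i$ with $i\in I$. The event $|\langle\xi,x_l\rangle|\ge b_{jl}/2$ is impossible when $\|\Psi_l-\Psi_j\|>6\sqrt K$, because then $b_{jl}>2$. By Fact 2, the probability that it occurs for any other earlier $l$ is at most
$$2Ne^{-(d-K)\tau^2/8}\le\tfrac12 .$$
Take a $\xi$ for which none of these events occurs. Then $x_j=y+\sqrt{1-\|y\|^2}\,\xi$ extends (1).

Finally, put $p_j=(\sqrt{2\tau}\,\Psi_j,\ x_j)/\sqrt{2-2\tau}$. For $i\neq j$,
$$\|p_i-p_j\|^2=1+\frac{b_{ij}-\langle x_i,x_j\rangle}{1-\tau},$$
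and (1) gives the conclusion. ∎

## C Proof of Theorem 2

We show that every Euclidean representation of $A_h$ yields exponentially many unit vectors with inner products at most $O(1/h)$. The next lemma then bounds the dimension. It is an estimate of the classical Kabatiansky–Levenshtein type [14], and we prove it at the end of this section for completeness.

**Lemma 5.** *If $N$ unit vectors in $\mathbb R^d$ have pairwise inner products at most $\varepsilon\in(0,\frac14]$, then $N\le\varepsilon^{-32\varepsilon^2d-3}$.*

*Proof of Theorem 2.* The root is adjacent to every other vertex, and the largest independent set has size $2^h$. Hence $\rho(A_h)=h\log_32$.

**Hyperbolic representation.** We construct $r_h\ge1$, positions $x_u\in[-r_h,r_h]$ and weights $w_u\in[1,r_h]$ such that $(x_u-x_v)^2/(w_uw_v)$ is at most $1/4$ on edges and at least $4$ on non-edges.

For $h=0$, take $x=0$ and $w=r_0=1$. To pass to $h+1$, translate two copies by $\pm2r_h$ and put a new root at $0$ with weight $r_{h+1}=36r_h^2$. Pairs from different copies have ratio at least $4r_h^2/r_h^2=4$. Pairs containing the new root have ratio at most $9r_h^2/(36r_h^2)=1/4$.

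Write $r=r_h$, and place $u$ at $(x_u,\,w_u/(2\sqrt r))$ in the upper half-plane. The distance formula gives
$$\sinh^2\frac{\Delta(u,v)}2=r\,\frac{(x_u-x_v)^2}{w_uw_v}+\frac{(w_u-w_v)^2}{4w_uw_v}.$$
This is at most $r/2$ on edges and at least $4r$ on non-edges, so a suitable threshold exists.

**Normalization.** Take a representation in $\mathbb R^k$ with threshold $1$ and the root at the origin. Then $\|z_u\|\le1$ for all $u$. Define
$$y_u=\frac{(2z_u,\ 1-\|z_u\|^2,\ \sqrt2)}{1+\|z_u\|^2}\in\mathbb R^{k+2}.$$
A direct computation gives
$$\langle y_u,y_v\rangle=1+\frac{2(1-\|z_u-z_v\|^2)}{(1+\|z_u\|^2)(1+\|z_v\|^2)}.$$
Thus the inner product is at least $1$ on edges and less than $1$ on non-edges, and $\frac32\le\|y_u\|^2\le3$.

**A subtree whose mean has nearly unit norm.** Let $u_0,\dots,u_h$ be a uniformly random path from the root to a leaf. For $0\le l\le a\le h$, let $Y^a_l=\mathbb E[y_{u_a}\mid u_l]$, and put $Y^a_{-1}=0$. The vector $Y_l^a$ is an average over $2^{a-l}$ mutually non-adjacent vertices, so
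$$\|Y^a_l\|^2\le1+2\cdot2^{l-a}.\tag{2}$$
Define
$$S_l=1-\mathbb E\|Y^h_l\|^2,\qquad f_l=\mathbb E\|Y^h_l-Y^h_{l-1}\|^2,\qquad W_a=\sum_{l=0}^a(2/3)^{a-l}f_l .$$
Martingale increments are orthogonal, so $f_l=S_{l-1}-S_l$.

Fix $a<h$ and let $g_l=\mathbb E\|Y^a_l-Y^a_{l-1}\|^2$. The vertex $u_a$ is adjacent to every leaf below it. Orthogonality and Cauchy–Schwarz therefore give
$$1\le\mathbb E\langle Y^a_a,Y^h_a\rangle\le\sum_{l=0}^a\sqrt{g_lf_l}.\tag{3}$$

For $\eta>0$ set $\lambda_l=\min\{1,\eta(3/2)^{a-l}\}$ for $0\le l\le a$, and $\lambda_{a+1}=0$. These weights are nonincreasing. Summation by parts and (2) give
$$\sum_{l=0}^a\lambda_lg_l=\sum_{l=0}^a(\lambda_l-\lambda_{l+1})\,\mathbb E\|Y_l^a\|^2\le1+2\sum_{l=0}^a\lambda_l2^{l-a}\le1+8\eta .$$
Also, $\sum_{l\le a} f_l/\lambda_l\le1-S_a+W_a/\eta$. Applying $2\sqrt{gf}\le\lambda g+f/\lambda$ in (3) yields $S_a\le8\eta+W_a/\eta$. Optimizing over $\eta$, we obtain
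$$S_a\le\sqrt{32W_a}.\tag{4}$$

We claim that $S_a\le147/(a+1)$ for all $0\le a<h$. We may assume $S_a>0$, in which case $S_l>0$ and $W_l\le1-S_l\le1$ for all $l\le a$.

Put $Z_l=S_l+\frac23W_l$ and $Z_{-1}=1$. Since $W_l=f_l+\frac23W_{l-1}$ with $W_{-1}=0$, we have $Z_{l-1}=S_l+W_l$. By (4), this is at most $7\sqrt{W_l}$. Hence
$$0<Z_l=Z_{l-1}-W_l/3\le Z_{l-1}-Z_{l-1}^2/147 .$$
Thus $1/Z_l\ge1/Z_{l-1}+1/147$, and the claim follows from $S_a\le Z_a$.

Take $a=\lfloor h/2\rfloor$. Some vertex of depth $a$ then has $N\ge2^{h/2}$ leaves below it whose vectors $y_1,\dots,y_N$ have a mean $\mu$ with $\|\mu\|^2\ge1-294/h$.

**Extracting the unit vectors.** Let $\sigma=294/h+2/N$. The numbers $1+2/N-\langle y_i,\mu\rangle$ are nonnegative and have mean at most $\sigma$. At least $N/2$ of them are therefore at most $2\sigma$. For two distinct such indices, using $\|\mu\|^2\le1+2/N$, we obtain
$$\langle y_i-\mu,\,y_j-\mu\rangle\le4\sigma,\qquad\|y_i-\mu\|^2\ge\tfrac12-2\sigma .$$

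For large $h$, normalizing gives at least $N/2$ unit vectors with pairwise inner products at most $\varepsilon=16\sigma\le\frac14$, where $\varepsilon=\Theta(1/h)$. By Lemma 5,
$$(h/2-1)\ln2\le\big(32\varepsilon^2(k+2)+3\big)\ln(1/\varepsilon).$$
Hence $k\ge ch^3/\ln h$ for large $h$. Decreasing $c$ covers the remaining values of $h$. ∎

*Proof of Lemma 5.* Call the vectors $x_1,\dots,x_N$, and let
$$m_r=N^{-2}\sum_{i,j}\langle x_i,x_j\rangle^r=\Big\|N^{-1}\sum_ix_i^{\otimes r}\Big\|^2\ge0 .$$
The polynomial
$$t^{2r}(t-\varepsilon)(t+2\varepsilon)^2=t^{2r+3}+3\varepsilon t^{2r+2}-4\varepsilon^3t^{2r}$$
is nonpositive for $t\le\varepsilon$ and is at most $2$ at $t=1$. Averaging over all pairs gives $3\varepsilon m_{2r+2}\le4\varepsilon^3m_{2r}+2/N$. By induction from $m_0=1$,
$$m_{2r}\le(4\varepsilon^2/3)^r+1/(\varepsilon N).$$

Take $r=\lceil16\varepsilon^2d\rceil\le d$. The matrix $(\langle x_i,x_j\rangle^r)_{i,j}$ has trace $N$ and rank at most
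$$\binom{d+r-1}r\le\Big(\frac{2ed}r\Big)^r\le\Big(\frac3{8\varepsilon^2}\Big)^r.$$
Cauchy–Schwarz on its eigenvalues gives $m_{2r}\ge(8\varepsilon^2/3)^r\ge2(4\varepsilon^2/3)^r$. Comparing the two bounds yields $N\le\varepsilon^{-2r-1}\le\varepsilon^{-32\varepsilon^2d-3}$. ∎

## D Proof of Proposition 1

By Theorem 1, every graph on $V$ representable in $\mathbb L^D$ is representable in $\mathbb R^k$. It remains to prove uniform convergence over the latter class.

After increasing the threshold slightly and rescaling, each graph in this class is described by the strict signs of the quadratics $1-\|z_u-z_v\|^2$ in $nk$ variables. By Warren's theorem [16], $P\ge nk$ quadratics in $nk$ variables have at most $(8eP/(nk))^{nk}$ strict sign patterns. For $P=8nk$ this is less than $2^P$. The class therefore has VC dimension less than $8nk$.

For a class of VC dimension $d$ and $M$ i.i.d. observations, the expected largest deviation between empirical and true frequencies is at most $C\sqrt{d/M}$ [17, Section 8.3]. The pairs in any fixed position of the $M$ examples are i.i.d. Averaging over positions bounds the expected largest deviation of the empirical risk by $C\sqrt{nk/M}$.

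Changing one example changes this largest deviation by at most $1/M$. By McDiarmid's inequality, with probability at least $1-\mathfrak d$ it exceeds its mean by at most $\sqrt{\ln(1/\mathfrak d)/(2M)}$. The excess risk of $\hat F$ within the class is at most twice the largest deviation, which proves the proposition. ∎
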